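\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\title{An elementary proof of finite blocklength bounds for hypothesis
testing of quantum states with an upper factorization property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
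Rouz\'e and Datta obtained finite blocklength upper bounds on the Stein and
Hoeffding errors for two sequences of faithful finite-dimensional states
satisfying an upper factorization property. We give a short, self-contained
proof of their theorem, with the same constants, in both the homogeneous and
the non-homogeneous case. The test is a block of one orthogonal projection,
and the only noncommutative estimate is that projecting onto a subspace gives
its nearest point. Neither operator monotonicity nor operator convexity is
used. The argument also yields their moderate deviation lower bound on the
hypothesis testing relative entropy, in a sharper form. We show by an example
that the accompanying upper bound, stated by them under a lower factorization
property, does not hold.
\end{abstract}

\section{Introduction}

\subsection*{Quantum hypothesis testing}

A system with $n$ components is prepared in one of two known states, $\rho_n$
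or $\sigma_n$, and a measurement must decide which. A \emph{test} is an
operator $0\le T\le\II$, representing the decision in favour of $\rho_n$. Its
errors of type I and type II are
\[
\alpha(T):=\tr\rho_n(\II-T),\qquad \beta(T):=\tr\sigma_nT .
\]
The \emph{Stein error} and the \emph{Hoeffding error} are, respectively,
\[
\beta_n(\eps):=\min\{\beta(T):\ \alpha(T)\le\eps\},\qquad
\tilde\beta_n(r):=\beta_n(\e^{-nr}).
\]
For $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$ and $0<\eps<1$,
the quantum Stein lemma \cite{HP91,ON00} identifies the decay rate of
$\beta_n(\eps)$ as the relative entropy $D(\rho\|\sigma)$. Bounds for such
states at a fixed $n$ were given by Audenaert, Mosonyi and Verstraete
\cite{AMV12}.

Rouz\'e and Datta \cite{RD} treated correlated faithful states such that, for
some $R\ge1$ and all $n>1$,
\begin{equation}\label{hom}
\rho_n\le R\,\rho_{n-1}\otimes\rho_1,\qquad
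\sigma_n\le R\,\sigma_{n-1}\otimes\sigma_1 .
\end{equation}
Put $D:=D(\rho_1\|\sigma_1)$ and $\ell:=\log(R^n/\eps)$, and let $c$ be the
maximum of $|\log(\mu/\lambda)+D|$ over the eigenvalues $\lambda$ of $\rho_1$
and $\mu$ of $\sigma_1$. Their main finite blocklength theorem
\cite[Theorem~7]{RD} states that
\begin{equation}\label{RDbound}
\log\beta_n(\eps)\le -nD+
\begin{cases}
c\sqrt{2n\ell} & \text{if } \ell\le nc^2/2,\\[2pt]
nc^2/2+\ell & \text{otherwise,}
\end{cases}
\end{equation}
together with the bound on $\tilde\beta_n(r)$ given by $\eps=\e^{-nr}$. In the
non-homogeneous version \cite[Corollary~1]{RD}, the last tensor factors in
\eqref{hom} may depend on $n$.

\subsection*{Earlier proofs and their ingredients}

The proof in \cite{RD} starts from a test due to Li \cite{L14}, quoted in the
form given in \cite{DPR16}. Its type I error is bounded by a moment of a
relative modular operator. This moment is estimated one site at a time, using
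the operator Jensen inequality and the operator concavity and monotonicity of
$x\mapsto x^t$.

The shortest route that we can assemble from the literature uses instead the
inequality of Audenaert et al.\ \cite{A07}: for $A,B\ge0$ and $0<t<1$,
\begin{equation}\label{chernoff}
\min_{0\le T\le\II}\big[\tr A(\II-T)+\tr BT\big]\le\tr A^{1-t}B^t .
\end{equation}
The passage from \eqref{chernoff} to asymmetric errors is standard; see
\cite{H07} and \cite[Proposition~3.2]{AMV12}. Hiai, Mosonyi and Ogawa
\cite{HMO08} applied \eqref{chernoff} to states with factorization properties.

On this route the difficulty lies in \eqref{chernoff} itself. Its original
proof uses an integral representation of $x^t$. Ozawa's proof, presented in
\cite{JOPS12,O10}, takes a few lines, but it rests on the L\"owner--Heinz
theorem that $x^t$ is operator monotone. Recently, Cheng and Liu
\cite[Theorem~4.2]{CL26} proved a stronger inequality with a harmonic mean on
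the right. They use a variational formula, a trace identity for the
noncommutative maximum of $A$ and $B$, and the fact that inversion reverses
the operator order.\footnote{Appendix~D of \cite{CL26} is devoted to a further
derivation of \eqref{chernoff}, which our comparison does not cover.}

\subsection*{Our contribution}

We prove \eqref{RDbound} and its non-homogeneous version using none of these
results. They are replaced by one observation, Lemma~\ref{split}, for which we
know no earlier source: \emph{any} decomposition $\II=X+Y$, even into
operators that are not self-adjoint, gives a test with
\[
T\le XX^*/t,\qquad \II-T\le Y^*Y/(1-t).
\]
The reason is that $XY=YX$, which makes two explicit subspaces of
$\cH\oplus\cH$ orthogonal. Since $X$ is unconstrained, its matrix entries can
be chosen one at a time, and \eqref{chernoff} reduces to the
arithmetic--geometric mean inequality for two numbers. We apply this to the
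product states that dominate $\rho_n$ and $\sigma_n$, so no function of a
correlated state has to be estimated. Altogether the proof needs the spectral
theorem, the nearest-point property of an orthogonal projection, and scalar
convexity.

Changing only the last scalar estimate gives the bounds of \cite{RD} for
uncorrelated states and their moderate deviation lower bound. We obtain the
latter from an inequality that holds for every $n$, $R\ge1$ and $c$. The
moderate deviation \emph{upper} bound in \cite[Theorem~9]{RD} is a separate
statement, and we show that it is false.

\subsection*{Layout of the paper}

Section~\ref{sec:notation} fixes the notation. The test is constructed in
Section~\ref{sec:test}, and the finite blocklength theorem
(Theorem~\ref{main}) is proved in Section~\ref{sec:finite}. Moderate
deviations are treated in Section~\ref{sec:moderate}, and the counterexample
is in Appendix~\ref{app}.

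\section{Notations and Definitions}\label{sec:notation}

\subsection*{Operators, states and associated random variables}

Hilbert spaces are finite-dimensional and logarithms are natural. A state is
\emph{faithful} if it is positive definite. If $A,B>0$ have orthonormal
eigenbases $Au_i=\lambda_iu_i$ and $Bv_j=\mu_jv_j$, then for all functions
$f,g$,
\begin{equation}\label{trace}
\tr f(A)g(B)=\sum_{i,j}f(\lambda_i)\,g(\mu_j)\,|\langle v_j,u_i\rangle|^2 .
\end{equation}
For faithful states $\rho,\sigma$ we write
\[
D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma),\qquad
V(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2 .
\]
Take $A=\rho$ and $B=\sigma$ above. Following Nussbaum and Szko\l a
\cite{NS09}, give the pair $(i,j)$ the probability
$\lambda_i|\langle v_j,u_i\rangle|^2$, and set
\[
Z(i,j):=\log(\mu_j/\lambda_i)+D(\rho\|\sigma),\qquad
c(\rho,\sigma):=\max_{i,j}|Z(i,j)| .
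\]
By \eqref{trace},
\begin{equation}\label{moments}
\EE Z=0,\qquad \EE Z^2=V(\rho\|\sigma),\qquad
\EE\,\e^{tZ}=\e^{tD(\rho\|\sigma)}\tr\rho^{1-t}\sigma^t .
\end{equation}
The number $c(\rho,\sigma)$ is the constant
$\|\log\Delta_{\sigma|\rho}+D(\rho\|\sigma)\|$ of \cite{RD}, because the map
$\Delta_{\sigma|\rho}:X\mapsto\sigma X\rho^{-1}$ has eigenvalues
$\mu_j/\lambda_i$.

\subsection*{Correlated states}

\begin{condition}[Upper factorization]\label{cond}
For each $n\ge1$, $\rho_n$ and $\sigma_n$ are states on
$\cH_1\otimes\dots\otimes\cH_n$. There are $R\ge1$ and faithful states
$\tilde\rho_k,\tilde\sigma_k$ on $\cH_k$ such that, with $\rho_0=\sigma_0:=1$,
\[
\rho_n\le R\,\rho_{n-1}\otimes\tilde\rho_n,\qquad
\sigma_n\le R\,\sigma_{n-1}\otimes\tilde\sigma_n\qquad(n\ge1).
\]
\end{condition}

The homogeneous property \eqref{hom} is the case $\tilde\rho_k=\rho_1$,
$\tilde\sigma_k=\sigma_1$. Let $Z_1,Z_2,\dots$ be independent, with $Z_k$ the
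random variable associated above to $(\tilde\rho_k,\tilde\sigma_k)$. Put
$c_k:=c(\tilde\rho_k,\tilde\sigma_k)$ and
\begin{align*}
D_n&:=\sum_{k=1}^nD(\tilde\rho_k\|\tilde\sigma_k), &
V_n&:=\sum_{k=1}^nV(\tilde\rho_k\|\tilde\sigma_k),\\
C_n&:=\Big(\sum_{k=1}^nc_k^2\Big)^{1/2}, &
\Psi_n(t)&:=\sum_{k=1}^n\log\EE\,\e^{tZ_k}.
\end{align*}
For given $n$ and $0<\eps\le1$ we keep the abbreviation
$\ell:=\log(R^n/\eps)\ge0$.

\section{Hypothesis testing via an orthogonal projection}\label{sec:test}

\begin{lemma}\label{split}
Let $X,Y$ be operators on $\cH$ with $X+Y=\II$, and let $0<t<1$. There is a
test $T$ such that, for all $u\in\cH$,
\[
\langle u,(\II-T)u\rangle\le\frac{\|Yu\|^2}{1-t},\qquad
\langle u,Tu\rangle\le\frac{\|X^*u\|^2}{t}.
\]
\end{lemma}

\begin{proof}
Put $\kappa:=\sqrt{t/(1-t)}$ and
$M:=\{(Xw,\kappa Yw):w\in\cH\}\subset\cH\oplus\cH$. Every vector
$(Y^*u,-\kappa^{-1}X^*u)$ lies in $M^\perp$, since its inner product with
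$(Xw,\kappa Yw)$ is $\langle u,(YX-XY)w\rangle=0$. Let $T$ be the upper left
block of the orthogonal projection onto $M$. Then $0\le T\le\II$, and
\begin{align*}
\langle u,(\II-T)u\rangle&=\dist\big((u,0),M\big)^2
 \le\|(u,0)-(Xu,\kappa Yu)\|^2=(1+\kappa^2)\|Yu\|^2,\\
\langle u,Tu\rangle&=\dist\big((u,0),M^\perp\big)^2
 \le\|(u,0)-(Y^*u,-\kappa^{-1}X^*u)\|^2=(1+\kappa^{-2})\|X^*u\|^2 .
\end{align*}
Finally, $1+\kappa^2=1/(1-t)$ and $1+\kappa^{-2}=1/t$.
\end{proof}

The inequality \eqref{chernoff} of \cite{A07} now follows by choosing the
entries of $X$.

\begin{proposition}\label{oneshot}
For $A,B>0$ and $0<t<1$ there is a test $T$ with
\[
\tr A(\II-T)+\tr BT\le\tr A^{1-t}B^t .
\]
\end{proposition}

\begin{proof}
In the notation of \eqref{trace}, let $m_{ij}:=t\lambda_i+(1-t)\mu_j$, and
define $X,Y$ by
\[
\langle v_j,Xu_i\rangle:=\frac{t\lambda_i}{m_{ij}}\langle v_j,u_i\rangle,
\qquad
\langle v_j,Yu_i\rangle:=\frac{(1-t)\mu_j}{m_{ij}}\langle v_j,u_i\rangle .
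\]
Then $X+Y=\II$, and the test of Lemma~\ref{split} satisfies
\begin{align}
\tr A(\II-T)+\tr BT
&\le\sum_i\frac{\lambda_i\|Yu_i\|^2}{1-t}+\sum_j\frac{\mu_j\|X^*v_j\|^2}{t}
\notag\\
&=\sum_{i,j}\frac{(1-t)\lambda_i\mu_j^2+t\lambda_i^2\mu_j}{m_{ij}^2}
  \,|\langle v_j,u_i\rangle|^2
 =\sum_{i,j}\frac{\lambda_i\mu_j}{m_{ij}}\,|\langle v_j,u_i\rangle|^2 .
\label{harmonic}
\end{align}
Since $m_{ij}\ge\lambda_i^t\mu_j^{1-t}$, the last sum is at most
$\tr A^{1-t}B^t$ by \eqref{trace}.
\end{proof}

\begin{remark}
The intermediate bound \eqref{harmonic} is the harmonic-mean upper bound of
Cheng and Liu \cite[Theorem~4.2]{CL26}, so only its proof is new. The
construction is related to Li's test \cite{L14}, which projects onto the range
of an operator $X$ of the above form with coefficients $0$ or $1$. That
corresponds to taking $\kappa=0$ in the definition of $M$. Describing the
complement of a graph by adjoints goes back to von Neumann \cite{vN32}, and
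adding dimensions before taking a span also occurs in Sen's tilting method
\cite{S18}.
\end{remark}

\section{Finite blocklength bounds for correlated states}\label{sec:finite}

\begin{theorem}\label{main}
Under Condition~\ref{cond}, for all $n\ge1$, $0<\eps\le1$ and $r>0$,
\begin{align*}
\beta_n(\eps)&\le\exp\Big(-D_n+C_n\sqrt{2\log(R^n/\eps)}\Big),\\
\tilde\beta_n(r)&\le\exp\Big(-D_n+C_n\sqrt{2n(r+\log R)}\Big).
\end{align*}
\end{theorem}

In the homogeneous case $D_n=nD$ and $C_n=c\sqrt n$. Since
$C_n\sqrt{2\ell}\le C_n^2/2+\ell$, the theorem contains both cases of
\eqref{RDbound}, and likewise both cases of \cite[Corollary~1]{RD}. (At
$\eps=0$ those bounds are infinite.) We deduce it from the following bound of
Cram\'er--Chernoff type.

\begin{lemma}\label{cramer}
Under Condition~\ref{cond}, for all $n\ge1$, $0<\eps\le1$ and $t>0$,
\begin{equation}\label{master}
\log\beta_n(\eps)\le-D_n+\frac{\ell+\Psi_n(t)}{t}.
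\end{equation}
\end{lemma}

\begin{proof}
Let $\rho:=\bigotimes_{k\le n}\tilde\rho_k$ and
$\sigma:=\bigotimes_{k\le n}\tilde\sigma_k$. Iterating Condition~\ref{cond}
gives $\rho_n\le R^n\rho$ and $\sigma_n\le R^n\sigma$. By \eqref{moments},
\[
Q(t):=\tr\rho^{1-t}\sigma^t=\EE\,\e^{t(Z_1+\dots+Z_n-D_n)}
=\e^{-tD_n+\Psi_n(t)},
\]
so the claim is that $\beta_n(\eps)\le\gamma:=(\e^\ell Q(t))^{1/t}$.

If $t\ge1$, the scalar Jensen inequality gives $Q(t)\ge Q(1)^t=1$. Hence
$\gamma\ge1$, and the claim is trivial. If $t<1$, apply
Proposition~\ref{oneshot} to $A:=\e^\ell\rho$ and $B:=\e^\ell\sigma/\gamma$.
It gives a test with
\[
\tr A(\II-T)+\tr BT\le\e^\ell\gamma^{-t}Q(t)=1 .
\]
Both terms on the left are non-negative, so each is at most $1$. As
$\rho_n\le\eps A$ and $\sigma_n\le\eps\gamma B$, we get $\alpha(T)\le\eps$ and
$\beta(T)\le\eps\gamma\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
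We use Hoeffding's scalar argument \cite{H63}. If $c>0$ and $|z|\le c$,
convexity gives
\begin{equation}\label{chord}
\e^{tz}\le\cosh(tc)+\frac zc\sinh(tc).
\end{equation}
As $\EE Z_k=0$ and $|Z_k|\le c_k$, it follows that
$\EE\,\e^{tZ_k}\le\cosh(tc_k)\le\e^{t^2c_k^2/2}$, which is also true if
$c_k=0$. Thus $\Psi_n(t)\le t^2C_n^2/2$, and Lemma~\ref{cramer} yields
\[
\log\beta_n(\eps)\le-D_n+\inf_{t>0}\Big(\frac\ell t+\frac{tC_n^2}{2}\Big)
=-D_n+C_n\sqrt{2\ell}.
\]
The choice $\eps=\e^{-nr}$ gives the bound on $\tilde\beta_n(r)$.
\end{proof}

\begin{remark}[States that are not faithful]
Suppose only that $\supp\tilde\rho_k\subseteq\supp\tilde\sigma_k$. Define
$Z_k$ on the outcomes of positive probability, and let $c_k$ be any bound on
$|Z_k|$. Proposition~\ref{oneshot} holds for $A,B\ge0$: if $m_{ij}=0$, use any
two coefficients with sum $1$, since that pair contributes nothing. So
\eqref{master} holds for $0<t<1$. Taking the infimum over this range gives the
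two-case bound \eqref{RDbound}, with $D_n$ and $C_n$ in place of $nD$ and
$c\sqrt n$.
\end{remark}

\subsection*{Example: uncorrelated states}

For faithful product states one may take $R=1$, and Theorem~\ref{main} becomes
\cite[Theorem~5]{RD}. The refinement in \cite[Theorem~6]{RD} uses the scalar
inequality of Kearns and Saul \cite{KS98}, proved in \cite{BK13}. It states
that a centered random variable $Z$ with values in $[a,b]$, $a<0<b$, satisfies
\[
\log\EE\,\e^{tZ}\le gt^2,\qquad
g:=\frac{(1-2p)(b-a)^2}{4\log((1-p)/p)},\qquad p:=\frac{-a}{b-a},
\]
where $g:=(b-a)^2/8$ if $p=1/2$. Let $g_k$ be this constant for $Z_k$, with
$a$ and $b$ the extreme values of $Z_k(i,j)$, and put $g_k:=0$ if $Z_k=0$
almost surely. Lemma~\ref{cramer} then gives
\[
\log\beta_n(\eps)\le-D_n+\Big(4\ell\sum_{k\le n}g_k\Big)^{1/2}
\]
under Condition~\ref{cond}. For $R=1$ this is \cite[Theorem~6]{RD}.

\begin{remark}
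In \cite[Lemma~1]{RD} the variable $Z$ associated to the faithful pair
$(\rho_n,\sigma_n)$ is assumed to be the $n$th term of a super-martingale that
starts at $0$ and has increments bounded in modulus by $d_k$. Applying
\eqref{chord} conditionally to each increment gives
$\log\EE\,\e^{tZ}\le t^2\sum_kd_k^2/2$ for $t>0$. Now use Lemma~\ref{cramer}
with $R=1$, regarding the whole system as one site. This gives the bound of
that lemma,
$\log\beta_n(\eps)\le-D(\rho_n\|\sigma_n)+(2\log(1/\eps)\sum_kd_k^2)^{1/2}$.
\end{remark}

\section{Moderate deviation bounds for correlated states}\label{sec:moderate}

Write $D_H^\eps(\rho_n\|\sigma_n):=-\log\beta_n(\eps)$ for the hypothesis
testing relative entropy. A sequence of positive numbers $a_n$ is
\emph{moderate} if $a_n\to0$ and $\sqrt n\,a_n\to\infty$; we then put
$\eps_n:=\e^{-na_n^2}$. To bring in the variance, we replace Hoeffding's
estimate by the classical one of Bernstein (see \cite[Chapter~2]{BLM13}).

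\begin{theorem}\label{bernstein}
Assume Condition~\ref{cond}. For all $n\ge1$, $0<\eps\le1$ and
$c\ge\max_{k\le n}c_k$,
\[
D_H^\eps(\rho_n\|\sigma_n)\ge D_n-\sqrt{2V_n\ell}-\frac{c\ell}{3},
\qquad \ell=\log(R^n/\eps).
\]
\end{theorem}

\begin{proof}
For $m\ge2$ we have $|\EE Z_k^m|\le c^{m-2}\EE Z_k^2$ and
$m!\ge2\cdot3^{m-2}$. Expanding the exponential and using $\log x\le x-1$, we
obtain
\[
\Psi_n(t)\le\frac{V_nt^2}{2(1-ct/3)}\qquad(t>0,\ ct<3).
\]
Given $s>0$, define $t$ by $1/t=1/s+c/3$, so that $t/(1-ct/3)=s$.
Lemma~\ref{cramer} gives
\[
\log\beta_n(\eps)\le-D_n+\frac{c\ell}{3}+\frac\ell s+\frac{sV_n}{2}.
\]
Take the infimum over $s$.
\end{proof}

This implies the lower bounds of \cite[Theorem~9 and
Corollary~2]{RD}.\footnote{In \cite[Corollary~2]{RD} the definition of $c$ has
a minus sign before the relative entropy. We read it as a plus sign, as in
\cite[Theorem~9]{RD}.}

\begin{corollary}
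Assume Condition~\ref{cond}, with $0<c:=\sup_kc_k<\log4$ and
\[
\log R<\frac{(4-\e^c)(\e^c-1)^2}{6c^2}\,\liminf_{n\to\infty}\frac{V_n}{n}.
\]
Then, for every moderate sequence and all sufficiently large $n$,
\[
\frac1nD_H^{\eps_n}(\rho_n\|\sigma_n)\ge\frac{D_n}{n}
-\sqrt{\frac{2V_n}{n}}\,\Big(\frac{3}{4-\e^c}\,(\log R+a_n^2)\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Here $\ell=n(\log R+a_n^2)$. Put $w:=\e^c-1\in(0,3)$. For large $n$ the
hypothesis gives $c^2\ell\le w^2V_n/2$, and hence
$c\ell/3\le(w/6)\sqrt{2V_n\ell}$. Now apply Theorem~\ref{bernstein} and the
inequality $1+w/6\le(1-w/3)^{-1/2}=(3/(4-\e^c))^{1/2}$.
\end{proof}

\begin{remark}
For faithful i.i.d.\ states, Theorem~\ref{bernstein} gives
$\frac1nD_H^{\eps_n}\ge D-\sqrt{2V}\,a_n-ca_n^2/3$, where $D$, $V$ and $c$
refer to one copy. The coefficient $\sqrt{2V}$ is the optimal one found in
\cite{CH17,CTT17}.
\end{remark}

\section{Summary and discussion}

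The finite blocklength theorem of Rouz\'e and Datta follows from a projection
in $\cH\oplus\cH$, an entrywise choice of one operator, and a scalar bound on
a moment generating function. The correlations enter only through the
inequalities $\rho_n\le R^n\rho$ and $\sigma_n\le R^n\sigma$ in the proof of
Lemma~\ref{cramer}. In particular, the test constructed there works
simultaneously for all pairs of states that satisfy these two inequalities.

For fixed $R>1$ the quantity $\ell$ grows linearly in $n$, so these bounds,
like those of \cite{RD}, need not identify the Stein exponent. The example in
Appendix~\ref{app} shows that this exponent can exceed
$D(\rho_1\|\sigma_1)$ even when both factorization properties hold.

\appendix

\section{A counterexample under lower factorization}\label{app}

The second half of \cite[Theorem~9]{RD} concerns states with the lower
factorization property
\begin{equation}\label{lower}
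\rho_n\ge R^{-1}\rho_{n-1}\otimes\rho_1,\qquad
\sigma_n\ge R^{-1}\sigma_{n-1}\otimes\sigma_1\qquad(n>1),
\end{equation}
where $R>1$. It asserts that
\begin{equation}\label{claimed}
\frac1nD_H^{\eps_n}(\rho_n\|\sigma_n)\le
D(\rho_1\|\sigma_1)-\sqrt{2V(\rho_1\|\sigma_1)}\,a_n+o(a_n).
\end{equation}

\begin{proposition}
For every $R>1$ there are faithful commuting states $\rho_n,\sigma_n$ on
$(\mathbb{C}^2)^{\otimes n}$ that satisfy \eqref{hom} and \eqref{lower} and
violate \eqref{claimed} for every moderate sequence.
\end{proposition}

\begin{proof}
Let $\theta:=1-1/R$ and $\sigma_n:=2^{-n}\II$. Let $\rho_n$ be the stationary
Markov chain with diagonal entries
\[
\rho_n(x):=2^{-n}\prod_{k=2}^n(1+\theta x_{k-1}x_k),\qquad x\in\{-1,1\}^n .
\]
Since $R^{-1}\le1\pm\theta\le R$, both factorization properties hold. Also
$\rho_1=\sigma_1=\II/2$, so the right side of \eqref{claimed} tends to $0$.

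The relabelling $x\mapsto(x_1,x_1x_2,\dots,x_{n-1}x_n)$ of the basis fixes
$\sigma_n$. It turns $\rho_n$ into $(\II/2)\otimes\tau^{\otimes(n-1)}$, where
$\tau:=\frac12\diag(1+\theta,1-\theta)$. Theorem~\ref{main}, applied to these
product states with factorization constant $1$, gives
\[
\frac1nD_H^{\eps_n}(\rho_n\|\sigma_n)\ge
\frac{n-1}{n}\,D(\tau\|\II/2)-\sqrt2\,c(\tau,\II/2)\,a_n .
\]
The right side tends to $D(\tau\|\II/2)>0$.
\end{proof}

The failure is not caused by $V(\rho_1\|\sigma_1)=0$. Replacing $\sigma_n$ by
$(\frac12\diag(1+\delta,1-\delta))^{\otimes n}$ makes the variance positive
and multiplies each type II error by at most $(1+\delta)^n$. Since
$D(\rho_1\|\sigma_1)\to0$ as $\delta\to0$, the bound \eqref{claimed} still
fails for small $\delta>0$.

The derivation of \eqref{claimed} in \cite{RD} uses the inequality
$(W^*\Delta W)^{-\lambda}\le W^*\Delta^{-\lambda}W$ for a contraction $W$ and
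$0<\lambda\le1$. For the scalars $\Delta=1$ and $W=R^{-1/2}$ this reads
$R^\lambda\le R^{-1}$, which is false. The upper bound in
\cite[Corollary~2]{RD} contains \eqref{claimed}, and the proof of the channel
converse \cite[Proposition~6(ii)]{RD} relies on it. None of the results proved
above depends on it.

\end{document}
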